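# Distances for Markov chains from binned trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation metrics between finite Markov chains can be estimated from sampled transitions, and continuous systems are brought into this setting by binning their states. We ask what this procedure computes when the bins are small and the horizon is long. For analytic expanding circle maps, we give an asymptotically exact answer that is uniform in the discount factor. Outside two explicit exceptional families, the binned distance is a mixture of the true distance and the cost of the *independent* coupling. The second term takes over once the horizon is long compared with the logarithm of the number of bins. Every feasible encoder–decoder pair then becomes trivial at macroscopic scales, however the two grid sizes are tuned. The proof rests on a rigidity theorem for bicausal couplings. We also show that softening the causality constraints restores consistency for all discount factors at once.

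## 1 Introduction

Bisimulation metrics compare two stochastic processes by the least expected cost of running them side by side, when neither may look into the future of the other. They are optimal-transport distances (Calo et al., 2024), and for finite Markov chains the algorithm SOMCOT of Calo et al. (2025) estimates them from sampled transitions. This makes them usable for selecting and fitting models (Calo et al., 2025, 2026). Continuous systems must be binned first. Calo et al. (2025) do so for a deterministic pendulum, remark that the binned observations are not Markov, and find that model selection works nonetheless. In this paper, we ask what number this procedure computes.

We answer the question for a standard model of deterministic chaos, the expanding maps of the circle. With $n$ bins and discount factor $\gamma$, the result is

$$(1-\gamma^m)\cdot(\text{true distance})+\gamma^m\cdot(\text{cost of the independent coupling})+o(1),$$

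where $m$ is $\log n$ divided by the larger of the two Lyapunov exponents. Accuracy therefore requires exponentially many bins in the horizon $1/(1-\gamma)$. With subexponentially many, even one system observed through two slightly different sensors can appear unrelated to itself.

The mechanism is visible for $x\mapsto 2x$ with $2^k$ bins. A state consists of $k$ binary digits, and the digit drawn now becomes the leading one about $k$ steps later. A bicausal coupling can only correlate innovations drawn at the same time. If two chains have very different delays, their visible states are thus nearly independent. One could hope to equalize the delays by tuning the grids, or by letting the coupling steer them. Our main technical contribution is that this is impossible outside the exceptional cases.

Earlier work on discretization gives consistency and upper bounds. Backhoff et al. (2022) and Eckstein and Pammer (2024) treat a fixed finite horizon. Ferns et al. (2011) and Tao et al. (2025) bound the aggregation error by a constant times the horizon times the diameter of the cells, measured in the bisimulation metric itself. For fixed finite state spaces, O'Connor et al. (2022) study the average-cost distance, and Fatmi et al. (2026) study when the undiscounted bisimilarity distance is continuous. To our knowledge, the joint limit of fine grids and long horizons has not been identified before.

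The closest idea comes from ergodic theory. Parry (1979), Tuncel (1981) and Harvey and Peres (2011) use fluctuations of the information function to rule out codings with short delay. We use the same kind of fluctuation, but must handle all bicausal couplings, including weakly correlated ones. Moreover, entropy, informational variance and pressure cannot separate smoothly conjugate maps, whereas our theorem does.

Section 2 fixes the setting and Section 3 describes the binned chains. Section 4 states the main results and outlines their analysis, Section 5 gives examples, and Section 6 discusses limitations. Full proofs are in the appendices.

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$, denote its metric by $|x-y|$, and use the same letter for a circle map and a lift to $\mathbb R$. Constants $C<\infty$ and $\vartheta\in(0,1)$, and those in $O(\cdot)$, may change from line to line. They depend only on the systems and on any fixed test functions.

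## 2 Preliminaries

Consider stationary Markov processes with kernels $P_{\mathcal X},P_{\mathcal Y}$ on compact metric spaces, and a continuous real cost $c$. Let $\mathcal F_t$ be their joint history. A coupling is *bicausal* if, given $\mathcal F_t$, the states $X_{t+1}$ and $Y_{t+1}$ have laws $P_{\mathcal X}(\cdot|X_t)$ and $P_{\mathcal Y}(\cdot|Y_t)$. The bisimulation metric is

$$\inf_{\pi\text{ bicausal}}\ (1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\, c(X_t,Y_t).\tag{1}$$

The initial states may be coupled arbitrarily. Prepending a dummy state of zero cost recovers the convention of fixed initial states, and multiplies (1) by $\gamma$.

For finite chains, let $\nu_{\mathcal X},\nu_{\mathcal Y}$ be the laws of two consecutive states. Calo et al. (2025) show that (1) is the minimum of $\langle\mu,c\rangle$ over distributions $\mu(x,y,x',y')$ and stochastic matrices $\lambda_{\mathcal X},\lambda_{\mathcal Y}$ satisfying the flow and causality constraints

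$$\sum_{x',y'}\mu(x,y,x',y')=\gamma\sum_{\hat x,\hat y}\mu(\hat x,\hat y,x,y)+(1-\gamma)\nu_0(x,y),\tag{2}$$

$$\sum_{y'}\mu(x,y,x',y')=\nu_{\mathcal X}(x,x')\lambda_{\mathcal X}(y|x),\qquad\sum_{x'}\mu(x,y,x',y')=\nu_{\mathcal Y}(y,y')\lambda_{\mathcal Y}(x|y).\tag{3}$$

Here $\nu_0$ ranges over couplings of the stationary laws. The matrices $\lambda_{\mathcal X},\lambda_{\mathcal Y}$ are the *encoder–decoder pair*. We call the $(x,y)$-marginal of $\mu$ the *state occupancy*.

An *expanding map* is a real-analytic $T:\mathbb T\to\mathbb T$ with $T'>1$. We use two classical facts (see Baladi, 2000; Przytycki and Urbański, 2010).

- **(F1)** $T$ has a unique absolutely continuous invariant probability $\rho_T$. It is ergodic, and its density, also written $\rho_T$, is positive and $C^1$. Let $g=\rho_T/(T'\cdot\rho_T\circ T)$ and $\mathcal Lf(x)=\sum_{Tz=x}g(z)f(z)$. Then $\mathcal L1=1$, and $\|\mathcal L^kf\|_{L^1(\rho_T)}\le C\vartheta^k\operatorname{var}f$ for every $f$ of bounded variation with $\int f\,d\rho_T=0$.
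- **(F2)** Let $\chi_T=\int\log T'\,d\rho_T$. Either $\log T'-\chi_T=u\circ T-u$ for a continuous $u$, or $\int(\log(T^k)'-k\chi_T)^2\,d\rho_T\to\infty$.

In the first case of (F2), we call $T$ *linearizable*. This means that it is smoothly conjugate to $x\mapsto(\deg T)x$, and then $\chi_T=\log\deg T$.

If $T$ is not linearizable, $T'$ is nonconstant and has a least period $1/p$ with $p\in\mathbb N$. Removing this symmetry gives the circle map $T^\circ(x)=pT(x/p)$. Typically $p=1$ and $T^\circ=T$. Two non-linearizable maps $T,S$ are *congruent* if $T^\circ$ and $S^\circ$ are conjugate by a rotation or a reflection.

Fix expanding maps $T,S$ and put $F=T\times S$. Let $\Gamma$ be the set of couplings of $\rho_T$ and $\rho_S$. Its $F$-invariant elements are called *joinings*. Every coupling of two deterministic processes is bicausal, so the true distance (1) between the systems is

$$D_\gamma=\min_{\pi_0\in\Gamma}\ (1-\gamma)\sum_{t\ge0}\gamma^t\int c\circ F^t\,d\pi_0 .$$

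We write $D_1$ for the least cost of a joining, and $D_\otimes=\int c\,d(\rho_T\otimes\rho_S)$.

## 3 Bisimulation metrics from binned trajectories

### 3.1 The binned chain and its lookahead

Let $n=n_T$, $\mathcal X=\frac1n\mathbb Z/\mathbb Z$ and $I_x=[x,x+1/n)$. For every discount factor, the binned stationary orbit of $T$ has occupancy measure

$$\nu_{\mathcal X}(x,x')=\rho_T(I_x\cap T^{-1}I_{x'}).$$

The stationary Markov chain with kernel $P(x'|x)=\nu_{\mathcal X}(x,x')/\rho_T(I_x)$, known as Ulam's approximation, has the same occupancy measure. SOMCOT cannot tell the two apart. Define a second chain from $S$ with $n_S$ bins, and let $d_\gamma$ be the distance (1) between the two chains. This is the quantity that SOMCOT estimates from binned data.

Define

$$m_T=\frac{\log n}{\chi_T},\qquad \phi_T=\frac{\log T'}{\chi_T},\qquad \tau_T(x)=\min\{k:(T^k)'(x)\ge n\},$$

and likewise for $S$. We drop the subscripts on $\phi$ and $\tau$ when only $T$ is involved. We call $\tau(x)$ the *lookahead*, because the chain is predictable before this time and mixed after it.

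**Proposition 1.** *Let $n$ be sufficiently large and $C_0=1+\max T'$.*

*(a) Suppose that $x\in\mathbb T$, $|z_0-x|\le C_0/n$ and $|z_{k+1}-Tz_k|\le C_0/n$ for all $k$. This holds for every path of the chain started in the bin of $x$. Then*

$$|z_k-T^kx|\le C\vartheta^{\tau(x)-k}\quad(k\le\tau(x)),\qquad \sum_{k<\tau(x)}\phi(z_k)=m_T+O(1).$$

*(b) For states $x,x'$ and $k\ge\tau(x)$, we have $\left|P^k(x'|x)/\rho_T(I_{x'})-1\right|\le C\vartheta^{k-\tau(x)}$.*

*(c) The function $\tau$ varies by at most $C$ within a bin, between adjacent bins, and along a transition.*

The proof is in Appendix A.

### 3.2 A softened linear program

The constraints (3) detect errors as small as one bin. To weaken them, let $r_{\mathcal X}(x,y,\cdot)$ and $r_{\mathcal Y}(x,y,\cdot)$ be their residuals, viewed as functions of the next state. Put $\|r\|_*=\sup\{\langle r,\alpha\rangle:\alpha\text{ is 1-Lipschitz}\}$, and define

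$$d_\gamma^\kappa=\min_{\mu,\lambda\text{ satisfying (2)}}\ \langle\mu,c\rangle+\kappa\sum_{x,y}\big(\|r_{\mathcal X}(x,y,\cdot)\|_*+\|r_{\mathcal Y}(x,y,\cdot)\|_*\big).$$

In the Lagrangian, this restricts the multipliers of (3) to be $\kappa$-Lipschitz in the next state. Penalized causality constraints have been used for computational purposes by Xu et al. (2020) and Cao et al. (2026).

## 4 Analysis

Let $m=\lfloor\min(m_T,m_S)\rfloor$. Our main result identifies the binned distance.

**Theorem 1.** *Let $T,S$ be expanding maps that are not both linearizable and are not congruent. For every continuous cost $c$, as $n_T,n_S\to\infty$ in any manner,*

$$\sup_{0<\gamma<1}\Big|\,d_\gamma-(1-\gamma^m)D_\gamma-\gamma^mD_\otimes\Big|\longrightarrow0.\tag{4}$$

*If both maps are linearizable, (4) holds along every such sequence with $|m_T-m_S|\to\infty$.*

For example, let $n_T=n_S=n\to\infty$, $\gamma\to1$ and $(1-\gamma)\log n\to s\in[0,\infty]$. The bias then has the exact limit

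$$d_\gamma-D_\gamma\longrightarrow e^{-s/\max(\chi_T,\chi_S)}\,(D_\otimes-D_1).$$

When $\gamma^m\to1$, applying (4) to $c$ and $-c$ shows that the state occupancy of *every* feasible $\mu$ converges weakly to $\rho_T\otimes\rho_S$. Thus every feasible $\lambda_{\mathcal X}(\cdot|x)$, averaged under $\rho_T$ over any fixed arc, tends to $\rho_S$.

The next result locates the cause in the exact enforcement of (3). It covers stochastic systems as well.

**Theorem 2.** *Consider two stationary Markov processes on compact metric spaces whose kernels are Lipschitz in the 1-Wasserstein distance. Let $D_\gamma$ be their distance (1). Bin both spaces into finitely many cells of diameter at most $h$, each represented by one of its points. If $\kappa\to\infty$ and $\kappa h\to0$, then $\sup_{0<\gamma<1}|d^\kappa_\gamma-D_\gamma|\to0$.*

Theorem 2 follows from a compactness argument. For Theorem 1, we decompose correlations into products of martingale increments. Randomness drawn at time $t$ affects an observable of the first chain only near time $t+\tau_T(X_t)$. Correlations created after time zero are therefore controlled by

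$$W_t=\tau_T(X_t)-\tau_S(Y_t).$$

The core of the proof is that no coupling can keep this difference bounded.

**Lemma 1.** *Under the assumptions of Theorem 1, take any sequence of grids, discount factors $\gamma\to1$ and bicausal couplings. Then for every $K$,*

$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(|W_t|\le K)\longrightarrow0.$$

Up to a bounded error and a term known far in advance, $W_t$ is a difference of two martingales. It spreads out unless their increments can be made to agree. We show that agreement makes the two chains bisimilar at the scale of single bins. The transition probabilities at that scale reveal the slopes of the maps, which forces congruence. Appendix B proves Lemma 1, and Appendix C proves both theorems.

## 5 Examples

In the first two examples, $c(x,y)=|x-y|$, both grids have $n\to\infty$ bins, and $(1-\gamma)\log n\to0$.

**Model selection.** Let $T_\theta(x)=2x+\theta\sin2\pi x$ for $0\le\theta<1/(2\pi)$. For $\theta>0$, the slope at the fixed point $0$ differs from $2$, so $T_\theta$ is not linearizable. Since $\rho_{T_0}$ is uniform, the binned distance from $T_0$ to $T_\theta$ tends to

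$$\tfrac14\,\mathbf 1\{\theta\ne0\}.$$

The limiting loss does not distinguish a nearly correct model from a poor one.

**One system, two sensors.** Let $T=T_{1/10}$, $\varphi(x)=x-\eta\sin2\pi x$ and $S=\varphi\circ T\circ\varphi^{-1}$, with $\eta>0$ small. The joining $y=\varphi(x)$ gives $D_\gamma\le\eta$ for all $\gamma$. Congruent maps have the same range of slopes, whereas

$$S'(1/2)=\frac{1-2\pi\eta}{1+2\pi\eta}\min T'<\min T'.$$

Hence $d_\gamma\to D_\otimes$, which stays bounded away from zero as $\eta\to0$.

**Neither exception can be dropped.** If $S=T$ and the grids agree, the diagonal coupling is bicausal. If $T(x)=2x$, $S(y)=3y$, $n_T=2^k$ and $n_S=3^k$, both chains are shift registers of length $k$. Coupling corresponding digits monotonically keeps the leading digits dependent at all times. In both cases, some feasible state occupancies do not approach the product measure.

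## 6 Discussion

Theorem 1 describes a bias that more samples cannot remove. It is compatible with the guarantee of Calo et al. (2025), which concerns the finite chains, and it confirms consistency for each fixed $\gamma$. Theorem 2 shows that restricting the dual variables removes the conflict between resolution and horizon.

Our results have three limitations. They give no convergence rate. We have not determined the limit for every exceptional pair. Finally, Theorem 1 concerns uniformly expanding maps in one dimension, so it does not apply to the pendulum experiment itself. Finding the limit for systems with neutral or contracting directions remains open.

## A Proof of Proposition 1

Throughout the appendices, $\Lambda=\min(\min T',\min S')>1$. Write $\tau=\tau(x)$. We have $n\le(T^\tau)'(x)\le Cn$, and hence $1/n\le C\Lambda^{-\tau}$.

**(a)** Lift the sequence to $\mathbb R$. Since $T^{-1}$ is a contraction, telescoping gives $|T^{-k}z_k-x|\le C/n$. Contraction also shows that $\log(T^{-k})'$ is Lipschitz uniformly in $k$. Therefore

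$$\min(1,|z_k-T^kx|)\le C\,(T^k)'(x)\,|T^{-k}z_k-x|\le C\Lambda^{k-\tau}.$$

The second claim follows because $\phi$ is Lipschitz and $\sum_{k<\tau}\phi(T^kx)=m_T+O(1)$.

**(c)** If $|x'-x|\le C_0/n$, apply (a) to the orbit of $x'$. As $\phi$ is bounded above and below by positive constants, $\tau(x')=\tau(x)+O(1)$. The same bounds on $\phi$ give $\tau(Tx)=\tau(x)+O(1)$.

**(b)** We localize the variation argument of Li (1976). Let $\Pi$ be conditional expectation onto the bins under $\rho_T$. The ratio in (b) is the value on $I_{x'}$ of

$$q_k=(\Pi\mathcal L)^kq_0,\qquad q_0=\mathbf 1_{I_x}/\rho_T(I_x).$$

We have $\operatorname{var}\Pi f\le\operatorname{var}f$ and $\|\Pi f-f\|_1\le C\operatorname{var}(f)/n$. The product rule gives

$$\operatorname{var}\mathcal Lf\le\operatorname{var}(gf)\le\Big(\max_{\operatorname{supp}f}g\Big)\operatorname{var}f+C\|f\|_1 .$$

Also $\max g<1$, because $g>0$, $\mathcal L1=1$ and $\deg T\ge2$. By (a), for $k<\tau$,

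$$\operatorname{var}q_{k+1}\le\min\big\{\max g,\ g(T^kx)(1+C\vartheta^{\tau-k})\big\}\operatorname{var}q_k+C.$$

Since $\operatorname{var}q_0\le Cn$ and $\prod_{k<\tau}g(T^kx)\le C/n$, it follows that $\operatorname{var}q_\tau\le C$.

It remains to prove contraction uniformly in $n$, as in Keller and Liverani (1999). For $f$ of mean zero, let $f_k=(\Pi\mathcal L)^kf$. The inequalities above give

$$\operatorname{var}f_k\le\vartheta^k\operatorname{var}f+C\|f\|_1\le C\operatorname{var}f,\qquad \|f_k-\mathcal L^kf\|_1\le Ck\operatorname{var}(f)/n.$$

Apply the first bound to $f_k$ and use (F1). This yields $\operatorname{var}f_{2k}\le C(\vartheta^k+k/n)\operatorname{var}f\le\frac12\operatorname{var}f$ for a suitable fixed $k$ and all large $n$. Iterating from $f=q_\tau-1$ proves (b), since $\|f_k\|_\infty\le\operatorname{var}f_k$. ∎

We record two consequences. Let $f$ be Lipschitz with $\int f\,d\rho_T=0$, and regard $\bar f=\Pi f$ as a function on states. For $\xi\in I_x$, the proposition gives

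$$P^k\bar f(x)=\mathbf 1\{k<\tau(\xi)\}f(T^k\xi)+O\big(\vartheta^{|k-\tau(\xi)|}\big).\tag{5}$$

For $k\ge1$ and $P(x'|x)>0$, it gives

$$|P^{k-1}\bar f(x')-P^k\bar f(x)|\le C\vartheta^{|k-\tau(x)|}.\tag{6}$$

Indeed, for $k\le\tau(x)$ both terms in (6) average $\bar f(X_k)$ over paths from $x$, so (a) applies. For larger $k$, use (b) and (c).

## B Proof of Lemma 1

### B.1 The lookahead martingale

Let $\Phi=\sum_{k\ge0}P^k(\bar\phi-1)$. By (5), $\Phi=m_T-\tau+O(1)$. Since $\Phi=\bar\phi-1+P\Phi$, the process

$$A_t=\sum_{s<t}(\bar\phi(X_s)-1)+\Phi(X_t)$$

is an $(\mathcal F_t)$-martingale under every bicausal coupling. Its increments are bounded by $C$, by Proposition 1(c). Define $B_t$ in the same way for $S$, and put $Z_t=A_t-B_t$. Then

$$W_t=m_T-m_S+\sum_{s<t}\big(\bar\phi_T(X_s)-\bar\phi_S(Y_s)\big)-Z_t+O(1).\tag{7}$$

**Lemma 2.** *If $T$ is linearizable, then $|A_L-A_0|\le C$ for every fixed $L$ and all large $n$, with $C$ independent of $L$. Otherwise, for every $V$ there is an $L$ such that $\mathbb E_x(A_L-A_0)^2\ge V$ for all large $n$ and all starting states $x$.*

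*Proof.* In the first case, $\tau=m_T+O(1)$, so $\Phi=O(1)$. The sum in $A_L$ telescopes up to $o(1)$.

In the second case, put $e_t=t+\tau(X_t)$. Proposition 1(a) gives $\sum_{t\le s<e_t}\bar\phi(X_s)=m_T+O(1)$ on every path. Consequently,

$$A_t=\sum_{s<e_t}(\bar\phi(X_s)-1)+O(1),\qquad \sum_{s<e_t}\bar\phi(X_s)-\sum_{s<e_0}\bar\phi(X_s)=\sum_{s<t}\bar\phi(X_s)+O(1).$$

The second identity implies $e_t-e_0\ge t/C-C$. Fix $k$ and let $\sigma$ be the first time at which $e_t\ge e_0+k$. This stopping time is bounded by some $L=L(k)$, and $e_\sigma=e_0+k+O(1)$.

By Proposition 1(b), there is a constant $k_0$ such that the law of $X_{e_0+k_0}$ is at least half the stationary law. For large $n$ and any $z$ in the bin of $X_{e_0+k_0}$, the first identity gives

$$A_\sigma-A_0=\sum_{s<k}(\phi(T^sz)-1)+O(1).$$

Optional stopping now yields

$$\mathbb E_x(A_L-A_0)^2\ge\mathbb E_x(A_\sigma-A_0)^2\ge\frac14\int\Big(\sum_{s<k}(\phi\circ T^s-1)\Big)^2d\rho_T-C.$$

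By (F2), this exceeds $V$ for large $k$. ∎

### B.2 The two martingales cannot agree

Call $(x,y)\in\mathbb T^2$ *generic* if all the slopes $a_t=T'(T^tx)$ and $b_t=S'(S^ty)$ are irrational, and $a_t\ne b_t$ for infinitely many $t$.

**Lemma 3.** *Suppose that neither map is linearizable and that $(x,y)$ is generic. There are $L$, $v>0$ and a neighborhood $\mathcal U$ of $(x,y)$ with the following property. For all large $n_T,n_S$, every bicausal coupling started at a pair of states in $\mathcal U$ satisfies $\mathbb E(Z_L-Z_0)^2\ge v$.*

*Proof.* Suppose not. Since $\mathbb E(Z_L-Z_0)^2$ is nondecreasing in $L$, there are grids with $n_T,n_S\to\infty$, starting pairs tending to $(x,y)$, and couplings along which it tends to zero for every $L$.

**Step 1: Passing to the scale of one bin.** Work on lifts, with $n=n_T$. Put

$$i_0=nX_0,\qquad i_{t+1}=\lfloor nT(i_t/n)\rfloor,\qquad J_t=nX_t-i_t.$$

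For fixed $t$, the integer $J_t$ is bounded uniformly in $n$. Pass to a diagonal subsequence along which, for all $t\ge0$ and $j\in\mathbb Z$,

$$nT(i_t/n)-i_{t+1}\to\omega_t,\qquad \sum_{s<t}\big(\bar\phi(i_s/n)-1\big)+\Phi\Big(\frac{i_t+j}{n}\Big)-\Phi\Big(\frac{i_0}n\Big)\to h_t(j).$$

This is possible by Proposition 1(c), which also gives $|h_t(j+1)-h_t(j)|\le C$. We have $A_t-A_0=h_t(J_t)+o(1)$.

Put $z_t(j)=\omega_t+a_tj$. Linearizing $T$ shows that $(J_t)$ converges to the following chain on *nodes* $(t,j)$:

> From $(t,j)$, draw $z$ uniformly from $[z_t(j),z_t(j+1)]$ and move to $(t+1,\lfloor z\rfloor)$.

The *descendants* of a node are the nodes reachable from it with positive probability, including itself. Its descendants at a given level $t$ form an interval of integers. Every node has at most $N$ children, for a constant $N$. By Lemma 2, for every $V$ there is an $L$ such that $h_{t+L}(J_{t+L})$ has variance at least $V$ from every starting node $(t,j)$.

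Construct $\tilde J_t$ and $\tilde h_t$ in the same way from $S$. Along a further subsequence, the couplings converge to a bicausal coupling of the two limit chains, under which $h_t(J_t)=\tilde h_t(\tilde J_t)$ almost surely.

Label each node by its level and its value of $h$ or $\tilde h$. On the disjoint union of the two chains, *bisimilarity* is the largest equivalence relation in which equivalent nodes have the same label and give the same transition probability to each class (Larsen and Skou, 1991). The pairs visited by the coupling with positive probability generate an equivalence relation with both properties. Hence the two starting nodes are bisimilar.

Steps 2 and 3 concern the first chain, and apply equally to the second.

**Step 2: A class cannot contain many distant nodes.** Call $(t,j)$ *marked* if

$$h_{t+1}(\lfloor z_t(j)\rfloor)\ne h_{t+1}(\lfloor z_t(j+1)\rfloor).$$

For a marked node, consider the event that the next value of $h$ equals $h_{t+1}(\lfloor z_t(j)\rfloor)$. The integers cut $[z_t(j),z_t(j+1)]$ into pieces. The event includes the first piece, excludes the piece leading to $\lfloor z_t(j+1)\rfloor$, and otherwise consists of unit pieces. Its probability is therefore positive and equal to

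$$\frac{k-\omega_t}{a_t}-j\qquad\text{for some }k\in\mathbb Z.$$

Since $a_t$ is irrational, this number determines $j$. Bisimilar nodes have the same law of the next label, and this law has at most $N$ atoms. Thus each class contains at most $N$ marked nodes.

There is also an $L_0$ such that every node has a marked descendant exactly $L_0$ levels below it. Indeed, suppose that its descendants at some level $s$ are all unmarked. They form an interval, so $h_{s+1}(\lfloor z_s(j)\rfloor)$ is the same for all of them. Every descendant at level $s+1$ lies within $N$ of one of the points $\lfloor z_s(j)\rfloor$. Hence $h_{s+1}(J_{s+1})$ has variance at most $C$. By Step 1, this is impossible at a sufficiently large fixed depth.

Call two nodes at one level *far* if their gap $\Delta$ is at least $(\Lambda+1)/(\Lambda-1)$. Their children have gaps greater than $\Lambda(\Delta-1)-1\ge\Delta$, so they are also far.

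Now take a family of pairwise far bisimilar nodes, and choose for each a marked descendant at depth $L_0$. These descendants are distinct. They lie in at most $N^{L_0}$ classes, because bisimilar nodes reach the same classes. The family therefore has at most $N^{L_0+1}$ members.

**Step 3: Finding a node below which bisimilarity is trivial.** We first show that two distinct bisimilar nodes have far bisimilar descendants. Drive the chains started at these nodes by the same uniform variables. A gap $\Delta\ge1$ then becomes

$$\Delta+\lfloor z+(a_t-1)\Delta\rfloor-\lfloor z\rfloor,$$

with $z$ uniform on an interval of length $a_t>1$. The added term is nonnegative, and its integral over any unit interval is $(a_t-1)\Delta$. The expected gap thus grows by at least $1-1/\Lambda$ per step. But the expected signed gap does not depend on the coupling. Using instead a coupling that keeps the two nodes bisimilar, we find far bisimilar descendants.

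Call a node *rigid* if no two distinct descendants of it are bisimilar. Descendants of a rigid node are rigid. We claim that every node has a rigid descendant.

Suppose that some node has none. Take $k\ge1$ pairwise far bisimilar descendants of it. The first is not rigid, so it has two far bisimilar descendants. Each of the other $k-1$ nodes has a descendant in the same class as these two. This gives $k+1$ pairwise far bisimilar descendants. Induction contradicts Step 2 and proves the claim.

**Step 4: Reading off the slopes.** Every descendant of a node is bisimilar to some descendant of any node bisimilar to it. Applying Step 3 first in one chain and then in the other, we obtain two bisimilar rigid nodes, one in each chain. Below them, distinct children of a node belong to distinct classes. Bisimilar descendants therefore have the same nonzero transition probabilities, up to a permutation.

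At level $t$, the transition probabilities are at most $1/a_t$ in the first chain and at most $1/b_t$ in the second. The number $k$ of level-$t$ descendants of the first rigid node tends to infinity, since it grows by a factor of at least $\Lambda$ per level. Once $(\Lambda-1)k\ge1$, their $k$ consecutive intervals $[z_t(j),z_t(j+1))$ contain at least $k+1$ integers. One interval then contains two integers, and gives a transition probability of exactly $1/a_t$.

Hence $1/a_t\le1/b_t$ for all large $t$. By symmetry, $a_t=b_t$ for all large $t$, contradicting genericity. ∎

### B.3 Joinings are carried by generic pairs

**Lemma 4.** *If neither map is linearizable and the maps are not congruent, then every joining $\zeta$ gives full mass to the generic pairs.*

*Proof.* The functions $T'$ and $S'$ are analytic and nonconstant, so their level sets are finite. Only countably many orbits meet a rational slope, and the marginals of $\zeta$ have no atoms. By invariance, it remains to show that $\zeta(\mathcal R)=0$ for the closed, forward-invariant set

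$$\mathcal R=\{(x,y):T'(T^tx)=S'(S^ty)\text{ for all }t\ge0\}.$$

Suppose otherwise. Outside finitely many horizontal and vertical lines, the set $\{T'(x)=S'(y)\}$ is a countable union of analytic graphs $y=\varphi(x)$ over open intervals, with $\varphi'\ne0$. One graph contains uncountably many points of $\mathcal R$. By the identity theorem, it lies entirely in $\mathcal R$.

We magnify this graph by the dynamics, in the spirit of Shub and Sullivan (1985). On lifts, let $\varphi_t=S^t\circ\varphi\circ T^{-t}$. Its graph lies in $\mathcal R$, and $\varphi_t'=\varphi'\circ T^{-t}$ because $(S^t)'\circ\varphi=(T^t)'$. Fix $x_0$ in the domain of $\varphi$, and translate the points $(T^tx_0,S^t\varphi(x_0))$ into $[0,1]^2$ by integers. Along a subsequence, the translated graphs converge locally uniformly to a whole line $y=\ell(x)$ of slope $\varphi'(x_0)\ne0$. This line lies in $\mathcal R$.

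Thus $S'\circ\ell=T'$. If $1/p$ and $1/\tilde p$ are the least periods of $T'$ and $S'$, the slope of $\ell$ must be $\pm p/\tilde p$. Moreover, $S\circ\ell-\ell\circ T$ has derivative zero, so it equals a constant $\delta$. The image line $y=\ell(x)+\delta$ also lies in $\mathcal R$. Hence $\delta$ is a period of $S'$, and $\tilde p\delta\in\mathbb Z$. The isometry $x\mapsto\tilde p\,\ell(x/p)$ therefore conjugates $T^\circ$ to $S^\circ$, a contradiction. ∎

### B.4 Completing the proof

If both maps are linearizable, then $W_t=m_T-m_S+O(1)$ and Lemma 1 is immediate. Otherwise, it suffices to treat a subsequence along which the state occupancies converge weakly to some $\zeta$. This limit is a joining, because $\gamma\to1$ and $(X_{t+1},Y_{t+1})=F(X_t,Y_t)+o(1)$ uniformly.

Fix $\eta>0$. There are $L$, $v>0$ and an open set $\mathcal U$ with $\zeta(\mathcal U)>1-\eta$ such that, for all large grids,

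$$\mathbb E[(Z_{t+L}-Z_t)^2\mid\mathcal F_t]\ge v\qquad\text{whenever }(X_t,Y_t)\in\mathcal U.$$

If exactly one map is linearizable, this follows from Lemma 2 with $\mathcal U=\mathbb T^2$. If neither is, use Lemma 4 to choose a compact set of generic pairs of mass greater than $1-\eta$. Cover it by finitely many neighborhoods from Lemma 3, and take the largest $L$ and the smallest $v$.

Fix $R$. Over $RL$ steps starting at time $t$, the increment of the sum in (7) is within $o(1)$ of a function of $(X_t,Y_t)$. There is thus an $\mathcal F_t$-measurable $w$ such that the martingale $Q_j=Z_{t+jL}-w$ satisfies $|W_{t+RL}+Q_R|\le C$ for all large grids.

Put $H_R=\sum_{r=1}^R1/r$, and let $\mathcal E_t$ be the event

$$\sum_{j<R}\frac{\mathbf 1\{(X_{t+jL},Y_{t+jL})\notin\mathcal U\}}{R-j}>\frac{H_R}2.$$

Lemma 5 in Appendix D gives a $\beta>0$, depending only on $L$ and the maps, such that

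$$\mathbb P(|W_{t+RL}|\le K)\le\mathbb P(\mathcal E_t)+\exp\big(\beta(K+C)^2-\beta vH_R/4\big).$$

Average over $t$ with weights $(1-\gamma)\gamma^t$. Bounded time shifts change such averages by $o(1)$. Since $\mathcal U$ is open, its occupancy is eventually at least $1-\eta$. Markov's inequality then bounds the average of $\mathbb P(\mathcal E_t)$ by $2\eta+o(1)$. Letting $R\to\infty$ and then $\eta\to0$ proves Lemma 1. ∎

## C Proofs of the theorems

### C.1 Proof of Theorem 1

It suffices to consider sequences along which $\gamma\to\gamma_*\in[0,1]$. Given a bicausal coupling, let $(\xi,\tilde\xi)$ have a law $\pi_0\in\Gamma$ and lie in the bins of $(X_0,Y_0)$. Such a pair always exists, by resampling within the bins, and every $\pi_0\in\Gamma$ is compatible with some bicausal coupling. We claim that, uniformly over these choices,

$$(1-\gamma)\sum_{u\ge0}\gamma^u\,\mathbb E\,c(X_u,Y_u)=(1-\gamma)\sum_{u<m}\gamma^u\int c\circ F^u\,d\pi_0+\gamma^mD_\otimes+o(1).\tag{8}$$

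If $\gamma_*<1$, this holds because $(X_u,Y_u)=F^u(\xi,\tilde\xi)+o(1)$ for fixed $u$. Since $\gamma^m\to0$, minimizing proves (4) in this case.

Now let $\gamma_*=1$. Apart from the error term, both sides of (8) are linear in $c$ and bounded by $\|c\|_\infty$. By Stone–Weierstrass, we may take $c(x,y)=f(x)\tilde f(y)$ with Lipschitz factors. Stationarity settles the case in which one factor is constant, so we may assume that both have mean zero.

For fixed $u$, let $G_t=P^{u-t}\bar f(X_t)$, and define $\tilde G_t$ in the same way for the second chain. Both are $(\mathcal F_t)$-martingales by bicausality. Hence, uniformly in $u$,

$$\mathbb E\,c(X_u,Y_u)=\mathbb E[G_0\tilde G_0]+\sum_{t<u}\mathbb E\big[(G_{t+1}-G_t)(\tilde G_{t+1}-\tilde G_t)\big]+o(1).$$

By (6), the sum over $t$ contributes to (8) at most

$$C(1-\gamma)\sum_t\gamma^t\,\mathbb E\sum_{u>t}\vartheta^{|u-t-\tau_T(X_t)|+|u-t-\tau_S(Y_t)|}\le C(1-\gamma)\sum_t\gamma^t\,\mathbb E\,\vartheta^{|W_t|/2}$$

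in absolute value. This tends to zero by Lemma 1.

Let $\tau_0=\min(\tau_T(\xi),\tau_S(\tilde\xi))$. By (5), the terms $\mathbb E[G_0\tilde G_0]$ contribute

$$(1-\gamma)\,\mathbb E\sum_{u<\tau_0}\gamma^uc(T^u\xi,S^u\tilde\xi)+O(1-\gamma).$$

The ergodic theorem, applied to each marginal, gives $\tau_0/m\to1$ in probability, uniformly over $\pi_0$. Since $|\gamma^a-\gamma^b|\le\min\{1,|a-b|/\min(a,b)\}$, we may replace $\tau_0$ by $m$. This proves (8).

Finally, take any sequence of probability vectors $(w_u)_{u\ge0}$ that are nonincreasing in $u$ and have $w_0\to0$. Then

$$\min_{\pi_0\in\Gamma}\sum_uw_u\int c\circ F^u\,d\pi_0\longrightarrow D_1.$$

An optimal joining gives the upper bound. The lower bound holds because every weak limit of $\sum_uw_uF^u_*\pi_0$ is a joining. Apply this with $w_u\propto\gamma^u\mathbf 1\{u<m\}$ and with $w_u\propto\gamma^u$. Minimizing (8) gives $d_\gamma=(1-\gamma^m)D_1+\gamma^mD_\otimes+o(1)$, and also $D_\gamma\to D_1$. This proves (4). ∎

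### C.2 Proof of Theorem 2

For the upper bound, bin the occupancy coupling of a nearly optimal bicausal coupling of the original processes. Let $\lambda$ be the conditional laws of its state occupancy. Constraint (2) holds. Given the current pair of cells, the law of the next $\mathcal X$-cell is a binned mixture of original transition laws from the current $\mathcal X$-cell. So is the corresponding row of the binned kernel. The two are therefore within $Ch$ in the 1-Wasserstein distance, and likewise for $\mathcal Y$. Hence $d_\gamma^\kappa\le D_\gamma+C\kappa h+o(1)$, uniformly in $\gamma$.

For the lower bound, take minimizers along a subsequence on which $\gamma\to\gamma_*$ and $\mu,\nu_0$ converge weakly. A finite penalty forces each residual to sum to zero. The state occupancy is therefore a coupling of the binned stationary laws, with conditionals $\lambda$. By the upper bound, the sum of the residual norms is $O(1/\kappa)$.

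Test against Lipschitz functions of $(x,y,x')$ and of $(x,y,y')$. Continuity of the kernels shows that the limit of $\mu$ has the form $\zeta(dx,dy)Q(dx',dy'|x,y)$, where $Q(\cdot|x,y)$ couples the two original transition laws. Constraint (2) becomes

$$\zeta=\gamma_*\zeta Q+(1-\gamma_*)\nu_0.$$

If $\gamma_*<1$, then $\zeta$ is the state occupancy of the Markov coupling with initial law $\nu_0$ and kernel $Q$. Thus $\int c\,d\zeta\ge D_{\gamma_*}=\lim D_\gamma$. If $\gamma_*=1$, then $\zeta$ and $Q$ define a stationary bicausal coupling, so $\int c\,d\zeta\ge D_\gamma$ for every $\gamma$. In both cases, $\liminf(d_\gamma^\kappa-D_\gamma)\ge0$. ∎

## D A technical lemma

Delocalization of martingales with a uniform lower bound on their conditional variances is due to de la Rue (2002) and Gurel-Gurevich et al. (2013). We need a version that allows some variances to vanish.

**Lemma 5.** *Let $Q_0,\dots,Q_R$ be a martingale with increments bounded by $b$. Let $v_j$ be the conditional variance of $Q_{j+1}-Q_j$ given the past, and put $\beta=1/(8b^2)$. Then*

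$$\mathbb E\exp\Big(-\beta Q_R^2+\frac\beta2\sum_{j<R}\frac{v_j}{R-j}\Big)\le1.$$

*Proof.* Put $r=R-j$ and $\Delta=Q_{j+1}-Q_j$, and let $\mathbb E_j$ denote conditional expectation at time $j$. We use Cauchy–Schwarz, Hoeffding's lemma, and $e^{-s}\le1-s/2$ on $[0,1]$:

$$\begin{aligned}
\mathbb E_je^{-\beta Q_{j+1}^2/r}
&\le e^{-\beta Q_j^2/r}\big(\mathbb E_je^{-4\beta Q_j\Delta/r}\big)^{1/2}\big(\mathbb E_je^{-2\beta\Delta^2/r}\big)^{1/2}\\
&\le\exp\Big(-\frac{\beta Q_j^2}{r}+\frac{\beta Q_j^2}{2r^2}-\frac{\beta v_j}{2r}\Big)
\le\exp\Big(-\frac{\beta Q_j^2}{r+1}-\frac{\beta v_j}{2r}\Big).
\end{aligned}$$

Iterating from $j=R-1$ down to $j=0$ proves the claim. ∎
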